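\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\va}{\pmb{a}}
\newcommand{\ta}{\tilde{\pmb{a}}}
\newcommand{\vx}{\pmb{x}}
\newcommand{\vy}{\pmb{y}}
\newcommand{\vz}{\pmb{z}}
\newcommand{\ve}{\pmb{e}}
\newcommand{\vv}{\pmb{v}}
\newcommand{\one}{\pmb{1}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The price of possibilistic modeling in distributionally robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
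\maketitle

\begin{abstract}
In this paper, the problem of replacing a probabilistic description of $n$ bounded uncertain coefficients with one joint possibility distribution is investigated. The replacement must be safe. Its \emph{price} is the largest factor, over all solutions and risk levels, by which it inflates the Conditional Value at Risk (CVaR) of the excess over the nominal value. For an ambiguity set, the comparison is made with the averaged worst-case quantiles. It is shown that there is always a possibility distribution with convex cuts which is safe for every individual linear chance constraint and has price at most an explicit number $\kappa_n=(1+o(1))\ln n$. This number is best possible for ambiguity sets in every dimension, and asymptotically best possible for a single distribution. The classical requirement that possibility dominate probability on all events is exponentially more expensive. Its worst-case price is exactly $2n$ for a centrally symmetric distribution, and it is unbounded without symmetry when $n\geq 3$. Tight bounds are also given for CVaR constraints alone (a single distribution) and for $m$ joint constraints (symmetric distributions). For a list of equally likely scenarios, a logarithmic price for individual constraints is attained in randomized polynomial time.
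\end{abstract}

\section{Introduction}

An optimization problem with uncertain data can be posed in the language of probability or in that of possibility. Stochastic models express arbitrary dependencies among the parameters, but their chance constraints are in general nonconvex~\cite{NS06}. Possibilistic models use only one nested family of sets of scenarios, called cuts, and their chance constraints are ordinary robust constraints. The merits of the two languages have long been compared in fuzzy optimization (see, e.g.,~\cite{IR00}). They are linked by the fact that a possibility measure is an upper probability~\cite{DP92}.

Guillaume, Kasperski and Zieli\'nski~\cite{GKZ22} (see also~\cite{GKZ21}) turned this link into an optimization framework. They evaluate an uncertain linear constraint by the worst \emph{Conditional Value at Risk} (CVaR) over all probability distributions dominated by a possibility distribution with convex cuts. Such ambiguity sets belong to the nested class of~\cite{WKS14}, and they lead to convex programs. The framework takes the possibility distribution as given. This leaves a prior question: \emph{how much must be lost when probabilistic knowledge is expressed by a possibility distribution?} The same nested family has to serve all solutions, all risk levels and all disutility functions, so it is not clear that the loss can be bounded at all.

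Many probability--possibility transformations are known. They are designed to be as specific as possible, or close to the original model~\cite{DP90,DFMP04,HH21,MMV21}, or valid out of sample~\cite{DRGF21}. We are not aware of a distribution-free bound on the loss that any of them causes in optimization. Robust optimization offers other nested families~\cite{BN09,BGK18}. It is known there that a set protecting a linear constraint need not be a confidence region, and that in regular models it can be smaller by a factor of order $\sqrt n$~\cite{BN09,G19}. For an arbitrary distribution, the standard choice is the sets induced by CVaR~\cite{NS06,BB09}, also called zonoid regions~\cite{KM97,MT21}. When these sets, or those given by Chebyshev's inequality, are used as cuts, the loss is unbounded even on the real line. Regions based on the centerpoint theorem~\cite{R46} can lose a factor of $n$ (see Section~\ref{secex}).

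In this paper, we determine the unavoidable loss, which we call the \emph{price}. The distributions have a common bounded support, the loss is measured on the excess over a prescribed nominal value, and the cuts may be arbitrary convex sets. Our main result concerns the number
\begin{equation}
\label{kappa}
\kappa_n=\inf_{0<c<1/n}\ \frac{1}{1-nc}\ln\frac{1-(n-1)c}{c}.
\end{equation}
One has $\kappa_2=2$, $\kappa_{10}\approx 4.56$, $\kappa_{100}\approx 7.46$ and $\kappa_n=(1+o(1))\ln n$. We show that every probability distribution has a possibilistic counterpart which is safe for all individual linear chance constraints and inflates the CVaR of the excess by a factor of at most $\kappa_n$, at all risk levels simultaneously. The same holds for every ambiguity set when CVaR is replaced with the average of the worst-case quantiles, and then $\kappa_n$ is exactly optimal. Table~\ref{tab} shows how the price changes with the notion of safety. In particular, dominance on all events, which is the traditional consistency principle of possibility theory, costs exponentially more than a linear constraint requires.

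\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\hline
Safe for & Probabilistic model & Worst-case optimal price & \\
\hline
CVaR constraints & one distribution & $(1+o(1))\ln n/\ln\ln n$ & Theorem~\ref{tcvar}\\
one chance constraint & one distribution & $(1+o(1))\ln n$ & Theorem~\ref{tmain}\\
one chance constraint & ambiguity set & exactly $\kappa_n$ & Theorem~\ref{tmain}\\
$m$ joint constraints & symmetric ambiguity set & $\Theta(m\ln(1+n/m))$ & Theorem~\ref{tjoint}\\
all events & one symmetric distribution & exactly $2n$ & Theorem~\ref{tall}\\
all events & symmetric ambiguity set & $\Theta(n)$ & Theorem~\ref{tall}\\
all events & one distribution, $n\geq3$ & unbounded & Theorem~\ref{tall}\\
\hline
\end{tabular}
\caption{The price of possibilistic modeling for $n$ uncertain coefficients.}
\label{tab}
\end{table}

The main proof connects the problem with quantile aggregation. We combine a centerpoint-type argument with an inequality of Embrechts, Liu and Wang~\cite{ELW18}, and the lower bound uses the extremal dependence structures of~\cite{WPY13,BLLW21}. The number $\kappa_n$ is not new: Vovk and Wang~\cite{VW20} found it as the least multiplier that turns the harmonic mean of $n$ arbitrarily dependent p-values into a p-value.

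The rest of the text is arranged in the following way. Section~\ref{secmod} defines the price. Section~\ref{secone} treats a single constraint and contains the main theorem. Section~\ref{secmany} deals with arbitrary events and with systems of constraints. Polynomial constructions are given in Section~\ref{secalg}, and two examples in Section~\ref{secex}.

\section{Replacing probabilities with a possibility distribution}
\label{secmod}

Let $\ta$ be a vector of $n$ uncertain coefficients and let $\vx\in\Rset^n$ be a solution. A \emph{nominal scenario}, for example the mean, is prescribed, and we shift the coordinates so that it equals $\pmb 0$. Thus $[\ta^T\vx]_+=\max\{0,\ta^T\vx\}$ is the excess of the left-hand side of a constraint over its nominal value. A possibility distribution $\pi:\Rset^n\to[0,1]$ has the \emph{cuts} $\cC(\lambda)=\{\va:\pi(\va)\geq\lambda\}$, $\lambda\in(0,1]$. It induces the possibility measure $\Pi(A)=\sup_{\va\in A}\pi(\va)$ and the ambiguity set
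$$\cP_\pi=\{\PP:\ \PP(A)\leq\Pi(A)\text{ for all Borel sets }A\}.$$
The probabilistic model to be replaced is a nonempty set $\cP$ of Borel probability distributions, possibly a singleton. The following is assumed throughout.

\begin{assum}
All distributions in $\cP$ are concentrated on a common compact set. Every possibility distribution satisfies $\pi(\pmb 0)=1$, and its cuts are closed and lie in a common bounded set.
\end{assum}

Unlike~\cite{GKZ22}, we do not ask for a continuous $\pi$ or for cuts with nonempty interiors. We call $\pi$ \emph{convex} if its cuts are convex. All our constructions are convex, while the lower bounds do not assume convexity. We call $\cP$ \emph{symmetric} if each of its members is invariant under $\va\mapsto-\va$.

Write $\sigma(K,\vx)=\max_{\va\in K}\va^T\vx$ for a compact set $K$. For $\lambda,\alpha\in(0,1]$ define
\begin{gather*}
q^{\PP}_{\vx}(\lambda)=\max\{t\geq0:\PP([\ta^T\vx]_+\geq t)\geq\lambda\},\qquad
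q_{\vx}(\lambda)=\sup_{\PP\in\cP}q^{\PP}_{\vx}(\lambda),\qquad
h_{\vx}(\lambda)=\sigma(\cC(\lambda),\vx),\\
F_{\vx}(\alpha)=\int_0^\alpha q_{\vx}(\lambda)\,{\rm d}\lambda,\qquad
G_{\vx}(\alpha)=\int_0^\alpha h_{\vx}(\lambda)\,{\rm d}\lambda .
\end{gather*}
Both $q_{\vx}(\lambda)$ and $h_{\vx}(\lambda)$ are nonnegative, nonincreasing in $\lambda$ and positively homogeneous in $\vx$. The latter is also subadditive in $\vx$. By compactness of the cuts, for $t>0$,
\begin{equation}
\label{equiv}
\PP(\ta^T\vx\geq t)\geq\lambda\iff q^{\PP}_{\vx}(\lambda)\geq t,\qquad
\Pi(\ta^T\vx\geq t)\geq\lambda\iff h_{\vx}(\lambda)\geq t.
\end{equation}
We will repeatedly use the bound
\begin{equation}
\label{scale}
\int_0^\alpha q_{\vx}(u\lambda)\,{\rm d}\lambda=\frac{F_{\vx}(u\alpha)}{u}\leq\frac{F_{\vx}(\alpha)}{u},\qquad u\in(0,1].
\end{equation}

For a risk level $\epsilon\in[0,1)$ and $\alpha=1-\epsilon$, the value $\CVaR^\epsilon_{\PP}[{\rm X}]$ is the mean of the upper $\alpha$-tail of ${\rm X}$. Let $g$ be a convex nondecreasing disutility function. The left-hand side of the constraint of~\cite{GKZ22} has the following form, which is standard for nested sets (see, e.g.,~\cite{XM12}).

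\begin{obs}
\label{oform}
$\displaystyle\sup_{\PP\in\cP_\pi}\CVaR^\epsilon_{\PP}[g(\ta^T\vx)]=\frac1\alpha\int_0^\alpha g(h_{\vx}(\lambda))\,{\rm d}\lambda$.
\end{obs}
\begin{proof}
Let $U$ be uniform on $(0,1]$. By~(\ref{equiv}), $h_{\vx}(U)$ stochastically dominates $\ta^T\vx$ under every $\PP\in\cP_\pi$. Conversely, let $\va_i$ maximize $\va^T\vx$ over $\cC(i/\ell)$, $i\in[\ell]$. The vector $\va_{\lceil\ell U\rceil}$ lies in $\cC(U)$, so it can belong to $A$ only if $U\leq\Pi(A)$. Hence its distribution is in $\cP_\pi$, and we let $\ell\to\infty$.
\end{proof}

\begin{defn}
A possibility distribution $\pi$ is
\begin{itemize}
\item \emph{consistent} with $\cP$ if $\cP\subseteq\cP_\pi$;
\item \emph{$m$-consistent} with $\cP$ if $\PP(A)\leq\Pi(A)$ for all $\PP\in\cP$ and all unions $A$ of at most $m$ closed half-spaces;
\item \emph{CVaR-consistent} with a single distribution if $F_{\vx}(\alpha)\leq G_{\vx}(\alpha)$ for all $\vx$ and $\alpha$.
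\end{itemize}
The \emph{price} of $\pi$ is the least $D\in[0,\infty]$ such that $G_{\vx}(\alpha)\leq D\,F_{\vx}(\alpha)$ for all $\vx\in\Rset^n$ and $\alpha\in(0,1]$.
\end{defn}

If $\pi$ is $m$-consistent, then any $m$ linear inequalities valid on $\cC(\lambda)$ hold jointly with probability at least $1-\lambda$ under each $\PP\in\cP$. By~(\ref{equiv}), $1$-consistency means exactly that $q_{\vx}\leq h_{\vx}$ for all $\vx$. It does not imply $\cP\subseteq\cP_\pi$. The three notions are listed from the strongest to the weakest.

The definition controls all disutility functions at once. Indeed, if $f_1,f_2$ are bounded and nonincreasing and $\int_0^\alpha f_1\leq\int_0^\alpha f_2$ for all $\alpha$, then the same inequalities hold for $g\circ f_1$ and $g\circ f_2$ (weak majorization, see~\cite{MOA11}). Hence, if $\pi$ is CVaR-consistent with $\PP$ and has finite price $D$, then
\begin{equation}
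\label{sandwich}
\CVaR^\epsilon_{\PP}[g(\ta^T\vx)]\ \leq\ \sup_{{\rm Q}\in\cP_\pi}\CVaR^\epsilon_{\rm Q}[g(\ta^T\vx)]\ \leq\ \CVaR^\epsilon_{\PP}[g(D[\ta^T\vx]_+)]
\end{equation}
for all $\vx$, $\epsilon$ and $g$. Taking $g(y)=[y]_+$ shows that CVaR-consistency is also necessary for the left inequality.

For an ambiguity set, $F_{\vx}(\alpha)/\alpha$ is the worst-case CVaR of the excess whenever some member of $\cP$ makes $\ta^T\vx$ stochastically largest. This is so, for instance, for belief functions with finitely many compact focal sets. In general it can be larger. For the distributions on $[0,T]$, $T\geq1$, with mean at most $1$, we get $F_1(1)=1+\ln T$. However, no $1$-consistent $\pi$ has $G_{\vx}(\alpha)<F_{\vx}(\alpha)$, even if it is built for this one $\vx$. The price therefore measures the cost of serving all solutions with one model.

We will define possibility distributions through their cuts. A \emph{nested family} is a uniformly bounded family of compact convex sets $K(\lambda)\ni\pmb 0$, $\lambda\in(0,1]$, which shrink as $\lambda$ grows. It \emph{generates} $\pi(\va)=\sup\{\lambda:\va\in K(\lambda)\}$, where $\sup\emptyset=0$.

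\begin{obs}
\label{ogen}
The generated $\pi$ is convex, $h_{\vx}(\lambda)=\lim_{\mu\uparrow\lambda}\sigma(K(\mu),\vx)\geq\sigma(K(\lambda),\vx)$, and $G_{\vx}(\alpha)=\int_0^\alpha\sigma(K(\lambda),\vx)\,{\rm d}\lambda$. It is consistent if $\PP(K(\lambda))\geq1-\lambda$ for all $\PP\in\cP$ and $\lambda$. It is $m$-consistent if, for all $\PP\in\cP$, $\lambda$ and $\vx_1,\dots,\vx_m$,
\begin{equation}
\label{mcons}
\PP\big(\ta^T\vx_i>\sigma(K(\lambda),\vx_i)\text{ for some }i\in[m]\big)\leq\lambda.
\end{equation}
\end{obs}
\begin{proof}
We have $\cC(\lambda)=\bigcap_{\mu<\lambda}K(\mu)$, and a monotone function has countably many jumps. This gives the first sentence. If $\Pi(A)<\lambda\leq1$, then $A$ misses $K(\lambda)$. In either case the hypothesis yields $\PP(A)\leq\lambda$, and we let $\lambda\downarrow\Pi(A)$.
\end{proof}

Several lower bounds use the uniform distribution $\PP^\circ$ on the $2n$ signed unit vectors $\pm\ve_1,\dots,\pm\ve_n$. Let $\one_S$ be the characteristic vector of $S\subseteq[n]$. Under $\PP^\circ$, the function $q_{\one_S}$ equals $1$ on $(0,|S|/(2n)]$ and $0$ elsewhere. For a possibility distribution of price $D$, put $\eta(\lambda)=\sum_{j\in[n]}h_{\ve_j}(\lambda)$. The definition of the price and subadditivity give
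\begin{equation}
\label{eta}
\int_0^1\eta(\lambda)\,{\rm d}\lambda\leq\frac D2,\qquad
\binom nk^{-1}\sum_{|S|=k}h_{\one_S}(\lambda)\leq\frac kn\,\eta(\lambda),\quad k\in[n].
\end{equation}

\section{Constructing a possibility distribution for a linear constraint}
\label{secone}

The quantile $q_{\vx}(\lambda)$ is not convex in $\vx$. CVaR is convex, but it charges a rare scenario at every larger value of $\lambda$, and these charges add up in $G_{\vx}$. We will instead fit a support function between two \emph{trimmed} tail means. For $s,t>0$ with $ns+t\leq1$, let
$$\rho(\vx)=\frac1t\int_s^{s+t}q_{\vx}(u)\,{\rm d}u,\qquad
K_{s,t}=\{\vz\in\Rset^n:\ \vz^T\vy\leq\rho(\vy)\ \ \forall\vy\in\Rset^n\}.$$
The sets $K_{s,t}$ are compact, convex and uniformly bounded, and they contain $\pmb 0$.

\begin{lem}
\label{lkey}
For all $\PP\in\cP$ and $\vx\in\Rset^n$,
$$\frac1t\int_{ns}^{ns+t}q^{\PP}_{\vx}(u)\,{\rm d}u\ \leq\ \sigma(K_{s,t},\vx)\ \leq\ \frac1t\int_s^{s+t}q_{\vx}(u)\,{\rm d}u.$$
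\end{lem}
\begin{proof}
The right inequality holds by definition. Denote the left-hand side by $v$. Consider a finite set $\mathcal Y\subset\Rset^n$ containing all $\pm\ve_j$, and the nonempty polytope $\{\vz:\vz^T\vy\leq\rho(\vy),\ \vy\in\mathcal Y\}$. By compactness, it is enough to show that the maximum of $\vz^T\vx$ over each such polytope is at least $v$. By linear programming duality, this maximum equals
$$\min\Big\{\sum_{\vy\in\mathcal Y}w_{\vy}\rho(\vy):\ \sum_{\vy\in\mathcal Y}w_{\vy}\vy=\vx,\ w_{\vy}\geq0\Big\}.$$
A basic optimal solution has at most $n$ positive components. Since $\rho$ is positively homogeneous, the optimum equals $\sum_{i\in[n]}\rho(\vx_i)$ for some vectors, possibly zero, with $\vx_1+\dots+\vx_n=\vx$.

What remains is the inequality of~\cite{ELW18}, whose short proof we include. Realize $\ta\sim\PP$ on an atomless probability space and put $Y=[\ta^T\vx]_+$, $Y_i=[\ta^T\vx_i]_+$. Then $Y\leq\sum_iY_i$. Let $A_i$ be an event of probability $s$ on which $Y_i$ takes its largest values. Let $B$ be an event of probability $ns+t$ on which $Y$ takes its largest values. There is an event $E\subseteq B\setminus\bigcup_iA_i$ of probability $t$, and
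$$tv\leq\E[Y\one_E]\leq\sum_{i\in[n]}\E[Y_i\one_E]\leq\sum_{i\in[n]}\int_s^{s+t}q^{\PP}_{\vx_i}(u)\,{\rm d}u\leq t\sum_{i\in[n]}\rho(\vx_i).$$
The first inequality uses $E\subseteq B$, and the third uses $E\cap A_i=\emptyset$.
\end{proof}

\subsection{Chance constraints}

We can now prove the main result. Let $H_n=1+\frac12+\dots+\frac1n$.

\begin{thm}
\label{tmain}
Let $n\geq1$.
\begin{enumerate}
\item[(i)] Every $\cP$ has a convex $1$-consistent possibility distribution of price at most $\kappa_n$.
\item[(ii)] For every $D_0<\kappa_n$ there is an ambiguity set $\cP$ for which every $1$-consistent possibility distribution has price greater than $D_0$.
\item[(iii)] Every possibility distribution that is $1$-consistent with $\PP^\circ$ has price at least $H_n$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Fix $c\in(0,1/n)$ and put $d=1-(n-1)c$. The expression minimized in~(\ref{kappa}) is
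$$\phi(c)=\frac1{d-c}\int_c^d\frac{{\rm d}u}{u}.$$
Let $K(\lambda)=K_{c\lambda,(1-nc)\lambda}$. The function $\rho$ defining this set is $\frac1{d-c}\int_c^dq_{\vx}(u\lambda)\,{\rm d}u$. It is nonincreasing in $\lambda$, so the family is nested. By Lemma~\ref{lkey}, $\sigma(K(\lambda),\vx)$ is at least the mean of $q^{\PP}_{\vx}$ over $[nc\lambda,\lambda]$, and hence at least $q^{\PP}_{\vx}(\lambda)$, for each $\PP\in\cP$. Thus the generated $\pi$ is $1$-consistent. By~(\ref{scale}),
$$G_{\vx}(\alpha)\leq\frac1{d-c}\int_c^d\int_0^\alpha q_{\vx}(u\lambda)\,{\rm d}\lambda\,{\rm d}u\leq\phi(c)F_{\vx}(\alpha).$$
This proves (i) if the infimum in~(\ref{kappa}) is attained.

Otherwise $\kappa_n=n$, because $\phi(c)$ tends to $\infty$ as $c\to0$ and to $n$ as $c\to1/n$. In this case take
\begin{equation}
\label{depth}
K(\lambda)=\{\vz:\ \vz^T\vy\leq q_{\vy}(\lambda/n)\ \ \forall\vy\in\Rset^n\}.
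\end{equation}
The price is at most $n$ by~(\ref{scale}). For $\mu<\lambda$ we have $K(\mu)\supseteq K_{\mu/n,\lambda-\mu}$, so $\sigma(K(\mu),\vx)\geq q_{\vx}(\lambda)$ by Lemma~\ref{lkey}. Observation~\ref{ogen} gives $h_{\vx}\geq q_{\vx}$.

(ii) We use the following result of~\cite{WPY13}, in the form given in~\cite[Proposition~2]{BLLW21}. Suppose that a distribution has a decreasing density on its support, and let $Q$ be its (nondecreasing) quantile function. Then the supremum of the essential infimum of $\xi_1+\dots+\xi_n$, over all random vectors whose components have this distribution, equals
$$\inf_{0<c<1/n}\ \frac n{1-nc}\int_{(n-1)c}^{1-c}Q(u)\,{\rm d}u.$$
For $Q(u)=1/(1-u)$ this is $n\kappa_n$. Fix a positive $\kappa\in(D_0,\kappa_n)$. There is thus a random vector $\pmb\xi$ with $\Pr(\xi_j\geq t)=1/t$ for $t\geq1$, and with $\sum_j\xi_j\geq n\kappa$ almost surely.

Let $T\geq\max\{1,n\kappa\}$. For $\theta\in(0,1]$, let $\PP_\theta$ be the mixture which draws $(\min\{T,\xi_j/\theta\})_{j\in[n]}$ with probability $\theta$, and $\pmb 0$ otherwise. Put $\cP=\{\PP_\theta:\theta\in(0,1]\}$. Since $\PP_\theta(\tilde a_j\geq t)\leq1/t$ for all $\theta$ and $t>0$, we get $q_{\ve_j}(\lambda)\leq\min\{T,1/\lambda\}$. The distribution $\PP_\lambda$ shows that $q_{\one}(\lambda)\geq\min\{T,n\kappa/\lambda\}$, where $\one=\sum_j\ve_j$. If $\pi$ is $1$-consistent and has price $D$, then
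$$n\kappa\Big(1+\ln\frac T{n\kappa}\Big)\leq F_{\one}(1)\leq G_{\one}(1)\leq\sum_{j\in[n]}G_{\ve_j}(1)\leq Dn(1+\ln T).$$
For large $T$ this forces $D>D_0$.

(iii) Let $k\in[n]$ and $\lambda\in(\frac{k-1}{2n},\frac k{2n}]$. Then $h_{\one_S}(\lambda)\geq1$ whenever $|S|=k$, so $\eta(\lambda)\geq n/k$ by~(\ref{eta}). Integration gives $D/2\geq H_n/2$.
\end{proof}

Parts (i) and (iii), with the choice $c=1/(n\ln n)$, show that for $n\geq3$
$$\ln n\leq H_n\leq\kappa_n\leq\frac{\ln n+\ln\ln n}{1-1/\ln n}.$$
If the nominal scenario is the mean, the positive part can be removed from the guarantee.

\begin{cor}
\label{cmean}
If $\PP$ has mean $\pmb 0$, then there is a convex $1$-consistent $\pi$ such that, for all $\vx$ and $\epsilon\in(0,1)$,
$$\CVaR^\epsilon_{\PP}[\ta^T\vx]\leq\sup_{{\rm Q}\in\cP_\pi}\CVaR^\epsilon_{\rm Q}[\ta^T\vx]\leq\frac{\kappa_n}{\epsilon}\,\CVaR^\epsilon_{\PP}[\ta^T\vx].$$
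\end{cor}
\begin{proof}
Let $X=\ta^T\vx$ and $p=\PP(X>0)$. By~(\ref{sandwich}), it suffices to show that $\epsilon\,\CVaR^\epsilon_{\PP}[[X]_+]\leq\CVaR^\epsilon_{\PP}[X]$. If $p\geq\alpha$, the two CVaR values coincide. Otherwise the upper $\alpha$-tail consists of all positive values and of the fraction $(\alpha-p)/(1-p)\leq\alpha$ of the nonpositive values that is closest to zero. Hence $\alpha\CVaR^\epsilon_{\PP}[X]\geq\E[X]_+-\alpha\E[-X]_+=\epsilon\E[X]_+=\epsilon\alpha\CVaR^\epsilon_{\PP}[[X]_+]$.
\end{proof}

In the original coordinates, Corollary~\ref{cmean} says that the expected cost is kept and the risk premium grows by a factor of at most $\kappa_n/\epsilon$. So, on any feasible set with nonnegative expected costs, convex or discrete, an optimal solution of the possibilistic problem is within this factor of the minimum of the true CVaR.

\subsection{CVaR constraints}

If only the constraints of~\cite{GKZ22} have to be safe, then the price is somewhat lower, but it still grows with the dimension.

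\begin{thm}
\label{tcvar}
For each $R\geq2$, every single distribution has a convex CVaR-consistent possibility distribution of price at most $2R+2+\log_Rn$. For a suitable $R$ this is $(1+o(1))\ln n/\ln\ln n$. Every possibility distribution that is CVaR-consistent with $\PP^\circ$ has price at least $(1-o(1))\ln n/\ln\ln n$.
\end{thm}
\begin{proof}
For $j\geq0$ put $\lambda_j=R^{-j}$, $t_j=\lambda_j-\lambda_{j+1}$ and $L_j=K_{\lambda_{j+1}/n,\,t_j}$. These are the sets from the proof of Theorem~\ref{tmain}(i) with $c=1/(nR)$ and $\lambda=\lambda_j$, so $L_j\subseteq L_{j+1}$. Define a nested family by $K(\lambda)=R\cdot L_j$ for $\lambda\in(\lambda_{j+2},\lambda_{j+1}]$, and $K(\lambda)=\{\pmb 0\}$ for $\lambda>\lambda_1$.

Fix $\vx$, and write $\sigma_j=\sigma(L_j,\vx)$ and $\sigma_{-1}=0$. Lemma~\ref{lkey} gives
$$\int_{\lambda_{j+1}}^{\lambda_j}q_{\vx}(u)\,{\rm d}u\leq t_j\sigma_j\leq\int_{\lambda_{j+1}/n}^{\lambda_j}q_{\vx}(u)\,{\rm d}u,\qquad\sigma_j\leq\frac{F_{\vx}(t_j)}{t_j}.$$
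The interval $(\lambda_{j+2},\lambda_{j+1}]$ has length $t_j/R$. Hence, for $\alpha\in(\lambda_{k+1},\lambda_k]$,
$$G_{\vx}(\alpha)=(\alpha-\lambda_{k+1})R\sigma_{k-1}+t_k\sigma_k+\sum_{j>k}t_j\sigma_j .$$
The last two terms sum to at least $F_{\vx}(\lambda_k)\geq F_{\vx}(\alpha)$, which proves CVaR-consistency.

To bound the price, note that $F_{\vx}(u)/u$ is nonincreasing. The first term is at most $RF_{\vx}(\alpha)$, since $t_{k-1}\geq\alpha$ for $k\geq1$. The second is at most $F_{\vx}(\lambda_k)\leq RF_{\vx}(\alpha)$. The intervals $(\lambda_{j+1}/n,\lambda_j]$, $j>k$, lie in $(0,\alpha]$, and $u$ belongs to the $j$th one only if $u\leq\lambda_j<nRu$. Each point is therefore covered at most $2+\log_Rn$ times, and the third term is at most $(2+\log_Rn)F_{\vx}(\alpha)$. For large $n$, choose $R=\ln n/(\ln\ln n)^2$.

For the lower bound, let $D$ be the price, let $M\geq2$ be an integer and let $k\leq n$ be a power of $M$. Put $I_k=(\frac k{2nM},\frac k{2n}]$. If $|S|=k$, then
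$$\int_{I_k}h_{\one_S}(\lambda)\,{\rm d}\lambda=G_{\one_S}\Big(\frac k{2n}\Big)-G_{\one_S}\Big(\frac k{2nM}\Big)\geq\frac k{2n}\Big(1-\frac DM\Big).$$
By~(\ref{eta}), the integral of $\eta$ over $I_k$ is at least $\frac12(1-D/M)$. There are $r=1+\lfloor\log_Mn\rfloor$ such intervals and they are disjoint. Thus $D\geq r(1-D/M)$, that is, $1/D\leq1/r+1/M$. Take $M=\lceil\ln n\rceil$.
\end{proof}

\section{Constructing a possibility distribution for several constraints}
\label{secmany}

\subsection{Arbitrary events}

We turn to the classical requirement $\cP\subseteq\cP_\pi$, under which the cuts are confidence sets. They will be obtained by removing scenarios in layers. Peeling has been used to build possibility distributions from data~\cite{DRGF21} and to bound sensitivities of points~\cite{VX12}. Our layers are barycentric spanners~\cite{AK08} and volumetric spanners~\cite{BMV23}. We recall the standard facts needed.

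\begin{lem}
\label{lspan}
Let $p\in\{1,2\}$ and $\va_1,\dots,\va_N\in\Rset^n$. There is $B\subseteq[N]$ with $|B|=\min\{N,pn\}$ such that $|\va_i^T\vx|^p\leq\sum_{j\in B}|\va_j^T\vx|^p$ for all $i\in[N]$ and $\vx\in\Rset^n$.
\end{lem}
\begin{proof}
We may assume that $N>pn$ and that the vectors are not all zero, and we work in their span. For $p=1$, choose among them a basis with the largest absolute determinant. By Cramer's rule, every $\va_i$ has coordinates in $[-1,1]$ in this basis. Add arbitrary indices to reach size $n$.

For $p=2$, let $B$ of size $2n$ maximize the determinant of $\pmb V=\sum_{j\in B}\va_j\va_j^T$, and put $\tau_i=\va_i^T\pmb V^{-1}\va_i$. Since $\sum_{j\in B}\tau_j\leq n$, some $j\in B$ has $\tau_j\leq1/2$. Exchanging this $j$ for $i\notin B$ multiplies the determinant by $(1-\tau_j)(1+\tau_i)+(\va_i^T\pmb V^{-1}\va_j)^2$, which is at most $1$. So $\tau_i\leq1$, and the Cauchy--Schwarz inequality gives the claim. For $i\in B$ it is trivial.
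\end{proof}

By \emph{peeling} a list we mean choosing such a block $B$, removing it, and repeating with the remaining vectors. The list is then renumbered in the order of removal.

\begin{thm}
\label{tall}
\ 
\begin{enumerate}
\item[(i)] Every single symmetric distribution has a convex consistent possibility distribution of price at most $2n$. For $\PP^\circ$, no consistent possibility distribution has a smaller price.
\item[(ii)] Every symmetric $\cP$ has a convex consistent possibility distribution of price at most $40n$.
\item[(iii)] For $n\geq3$ and every finite $D_0$, there is a distribution with mean $\pmb 0$ for which every consistent possibility distribution has price greater than $D_0$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) First let $\PP_N$ be uniform on an arbitrary list of $N$ vectors, peeled with $p=1$. Put
$$W_N(\lambda)=\conv\{\pm\va_j:\ j\geq\lceil\lambda N\rceil\}.$$
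Then $\PP_N(W_N(\lambda))\geq1-\lambda$. Fix $\vx$ and let $y_j=|\va_j^T\vx|$. If $i$ lies in the block $B$, then $\max_{j\geq i}y_j\leq\sum_{j\in B}y_j$. Summing over $i\leq k$ gives
$$\sum_{i\leq k}\max_{j\geq i}y_j\leq\sum_{j\in[N]}w_jy_j,\qquad\text{where }0\leq w_j\leq n\text{ and }\sum_jw_j\leq nk.$$
The right-hand side is at most $n$ times the sum of the $k$ largest $y_j$. Therefore
\begin{equation}
\label{peel}
\int_0^\alpha\sigma(W_N(\lambda),\vx)\,{\rm d}\lambda\leq n\alpha\,\CVaR^{1-\alpha}_{\PP_N}[|\ta^T\vx|]
\end{equation}
for $\alpha=k/N$. Both sides are affine between consecutive multiples of $1/N$, so~(\ref{peel}) holds for all $\alpha$.

For a given symmetric $\PP$, choose lists in its support such that $\PP_N\to\PP$ weakly. By Blaschke's selection theorem and a diagonal argument, we may assume that $W_N(\lambda)$ converges in the Hausdorff metric to a set $W(\lambda)$ for every rational $\lambda$. Each closed $\delta$-neighborhood of $W(\lambda)$ eventually contains $W_N(\lambda)$, so $\PP(W(\lambda))\geq1-\lambda$ by the portmanteau theorem. For irrational $\lambda$, let $W(\lambda)$ be the intersection of the sets $W(\mu)$ over rational $\mu<\lambda$. The same probability bound follows, and the nested family $W$ generates a consistent $\pi$.

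The monotone functions $\sigma(W_N(\cdot),\vx)$ converge to $\sigma(W(\cdot),\vx)$ at the rationals, and hence almost everywhere. CVaR is continuous under weak convergence on a compact set. Passing to the limit in~(\ref{peel}), and using subadditivity of CVaR and symmetry, we obtain
$$G_{\vx}(\alpha)\leq n\alpha\,\CVaR^{1-\alpha}_{\PP}[|\ta^T\vx|]\leq n(F_{\vx}(\alpha)+F_{-\vx}(\alpha))=2nF_{\vx}(\alpha).$$
If $\pi$ is consistent with $\PP^\circ$, then some atom $\vv$ of $\PP^\circ$ has $\pi(\vv)=1$. So $G_{\vv}(1)\geq1$, whereas $F_{\vv}(1)=1/(2n)$.

(ii) Define a nested family by
$$W(\lambda)=\{\vz:\ |\vz^T\vx|\leq r_\lambda(\vx)\ \ \forall\vx\},\qquad r_\lambda(\vx)=\Big(4n\int_{1/(8n)}^1q_{\vx}(\lambda u/2)^2\,{\rm d}u\Big)^{1/2}.$$
Suppose that $\PP(W(\lambda))<1-\lambda$ for some $\PP\in\cP$, and let $\nu$ be $\PP$ conditioned on the complement of $W(\lambda)$. Apply the uniform law of large numbers~\cite{VC71} to $\nu$. For some $k$ it gives a list of $N=4nk$ vectors outside $W(\lambda)$ whose uniform distribution $\PP_N$ satisfies
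$$\PP_N(|\ta^T\vx|\geq t)\leq\nu(|\ta^T\vx|\geq t)+\frac1{8n}\leq\frac2\lambda\PP(\ta^T\vx\geq t)+\frac1{8n}$$
for all $\vx$ and $t>0$. Let $y_{(1)}\geq\dots\geq y_{(N)}$ be the sorted values $|\va_j^T\vx|$. By~(\ref{equiv}), $y_{(\lceil uN\rceil)}\leq q_{\vx}(\frac\lambda2(u-\frac1{8n}))$ for $u\in(\frac1{8n},1]$.

Peel the list with $p=2$ into $2k$ blocks, and let $\vz$ be its last vector. Then $(\vz^T\vx)^2\leq\sum_{j\in B}(\va_j^T\vx)^2$ for every block $B$. At least $k$ blocks avoid the $k$ largest values. Averaging over $k$ of them gives
$$(\vz^T\vx)^2\leq\frac1k\sum_{i>k}y_{(i)}^2=4n\int_{1/(4n)}^1y_{(\lceil uN\rceil)}^2\,{\rm d}u\leq r_\lambda(\vx)^2 .$$
This holds for all $\vx$, so $\vz\in W(\lambda)$, a contradiction. Thus the generated $\pi$ is consistent.

Split the integral defining $r_\lambda$ at the points $u_j=2^j/(8n)<1$, $j\geq0$. This yields $r_\lambda(\vx)\leq\sum_j\sqrt{4nu_j}\,q_{\vx}(\lambda u_j/2)$. By~(\ref{scale}), the price is at most $\sum_j2\sqrt{4n/u_j}\leq2\sqrt{32}\,n\sum_{j\geq0}2^{-j/2}<40n$.

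(iii) It suffices to take $n=3$. For $i\in[N]$ let $\vv_i=(i,i^2,1)$ and $\vx_i=(2i,-1,1-i^2)$, so that $\vv_j^T\vx_i=1-(i-j)^2$. Give each $\vv_i$ probability $\delta/N$. Put the remaining mass at the point that makes the mean zero, which has norm $O(\delta)$ for fixed $N$. A consistent $\pi$ has $\pi(\vv_i)\geq\delta$ for some $i$. Then $G_{\vx_i}(\delta)\geq\delta$, while $F_{\vx_i}(\delta)\leq\delta/N+O(\delta^2)$. Choose $N>D_0$ and then a small $\delta$.
\end{proof}

\subsection{Systems of $m$ constraints}

The next theorem describes the passage from the logarithmic price to the linear one.

\begin{thm}
\label{tjoint}
Every symmetric $\cP$ has a convex $m$-consistent possibility distribution of price $O(m\ln(1+n/m))$. Every possibility distribution that is $m$-consistent with $\PP^\circ$ has price at least $\frac m2\ln(1+n/m)$. As $n/m\to\infty$, both bounds improve to $(1+o(1))\,m\ln(n/m)$.
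\end{thm}
\begin{proof}
For $m>n$ the upper bound follows from Theorem~\ref{tall}(ii), since $m\ln(1+n/m)\geq n\ln2$. Let $m\leq n$. Take a consistent possibility distribution of price at most $D_0=40n$, with cuts $\cC_0(\lambda)$. Fix $\theta\in(0,1/2]$, and put $\beta=(1-\theta)/m$ and $c=\theta/D_0\leq\beta$. Define $K(\lambda)$ by
\begin{equation}
\label{trim}
\sigma(K(\lambda),\vx)=\sup_{\PP\in\cP}\CVaR^{1-\beta\lambda}_{\PP}\big[[\ta^T\vx]_+\one_{[\ta\in\cC_0(\theta\lambda)]}\big].
\end{equation}
The right-hand side is finite, nonnegative and sublinear in $\vx$, and it is nonincreasing in $\lambda$. So it defines a nested family. For each $\PP\in\cP$, the event $\ta\notin\cC_0(\theta\lambda)$ has probability at most $\theta\lambda$. For each $\vx$, the random variable in~(\ref{trim}) exceeds its CVaR with probability at most $\beta\lambda$. Since $\theta\lambda+m\beta\lambda=\lambda$, condition~(\ref{mcons}) holds.

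The upper $u$-quantile of this random variable is at most $\sigma(\cC_0(\theta\lambda),\vx)$, and also at most $q_{\vx}(u)$. Using the first bound for $u\leq c\lambda$ and the second for $u>c\lambda$, we get
$$\sigma(K(\lambda),\vx)\leq\frac1\beta\Big(c\,\sigma(\cC_0(\theta\lambda),\vx)+\int_c^\beta q_{\vx}(u\lambda)\,{\rm d}u\Big).$$
Integration over $\lambda\in(0,\alpha]$ and~(\ref{scale}) bound the price by
\begin{equation}
\label{mprice}
\frac1\beta\Big(\frac{cD_0}\theta+\ln\frac\beta c\Big)\leq\frac m{1-\theta}\Big(1+\ln\frac{D_0}{\theta m}\Big).
\end{equation}
The choices $\theta=1/2$ and $\theta=1/\ln(n/m)$ give the two upper bounds.

For the lower bounds, let $k\in[n]$ and $\lambda\in(\frac{k-1}{2n},\frac k{2n}]$. Split the $k$ indices with the smallest values $h_{\ve_j}(\lambda)$ into at most $m$ groups $S_i$ of size at most $\lceil k/m\rceil$. The union of the half-spaces $\{\va:\va^T\one_{S_i}\geq1\}$ has probability $k/(2n)\geq\lambda$, so one of them has possibility at least $\lambda$. For that group, $1\leq h_{\one_{S_i}}(\lambda)\leq\sum_{j\in S_i}h_{\ve_j}(\lambda)$. Hence at least $n-k+1$ of the values $h_{\ve_j}(\lambda)$ are no smaller than $1/\lceil k/m\rceil\geq m/(k+m-1)$. By~(\ref{eta}),
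$$D\geq\sum_{k\in[n]}\Big(1-\frac{k-1}n\Big)\frac m{k+m-1}.$$
We have $\sum_km/(k+m-1)\geq m\ln(1+n/m)$. Both factors in the sum decrease with $k$, so Chebyshev's sum inequality gives $D\geq\frac m2\ln(1+n/m)$. Expanding the product gives $D\geq m\ln(1+n/m)-m$.
\end{proof}

\section{Tractable formulations for a list of scenarios}
\label{secalg}

The sets $K_{s,t}$ are defined by infinitely many inequalities. We now show that the orders of magnitude in Theorems~\ref{tmain}, \ref{tall} and~\ref{tjoint} can be reached efficiently when the distribution is given by equally likely scenarios. Call $\pi$ \emph{polyhedral} if it has finitely many different cuts, each given as a projection of a polytope described by linear constraints. By Observation~\ref{oform}, the possibilistic CVaR constraint then reads $\sum_jw_jg(y_j)\leq b$, $y_j\geq\sigma(K_j,\vx)$, where the $K_j$ are the cuts and $w_j\geq0$. For a piecewise affine $g$, linear programming duality turns it into a system of linear constraints, as in~\cite{GKZ22}.

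\begin{thm}
\label{talg}
Let $\PP$ be uniform on a list of $N\geq2$ rational scenarios.
\begin{enumerate}
\item[(i)] A randomized algorithm, running in time polynomial in the input size and $\log(1/\gamma)$, returns a polyhedral $\pi$ which, with probability at least $1-\gamma$, is $1$-consistent and has price $O(\log(n+1))$.
\item[(ii)] If $\PP$ is symmetric, then a consistent polyhedral $\pi$ of price at most $4n$, and an $m$-consistent one of price $O(m\ln(1+n/m))$, can be computed in deterministic polynomial time.
\end{enumerate}
The implied constants are absolute. In particular, the prices do not depend on $N$.
\end{thm}
\begin{proof}
(i) Let $M=M_0n^4$, where $M_0$ is a large absolute integer constant, and let $\Lambda=\{2^{-j}:0\leq j\leq\lceil\log_2N\rceil\}$. For each $\mu\in\Lambda$ we will build a polytope $L_\mu\ni\pmb 0$ such that
\begin{equation}
\label{goal}
q_{\vx}(\mu)\leq\sigma(L_\mu,\vx)\leq\psi_\mu(\vx):=\frac1M\sum_{i\in[M]}q_{\vx}\Big(\frac{i\mu}{50M}\Big)\qquad\forall\vx\in\Rset^n.
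\end{equation}
This is enough. Indeed, let $K(\lambda)$ be the convex hull of the sets $L_\mu$ with $\mu>\lambda/2$. Then $\sigma(K(\lambda),\vx)\geq q_{\vx}(\lambda)$, because either $\Lambda$ meets $(\lambda/2,\lambda]$, or $\lambda<\min\Lambda\leq1/N$ and $q_{\vx}$ is constant on $(0,1/N]$. Also $\sigma(K(\lambda),\vx)\leq\psi_{\lambda/2}(\vx)$, so the price is at most $100H_M$ by~(\ref{scale}).

Fix $\mu$. Draw $s=\lceil4M/\mu\rceil\leq5M/\mu$ scenarios $\pmb b_1,\dots,\pmb b_s$ independently from the list, and put
$$Z=\Big\{\frac1M\sum_{i\in[s]}w_i\pmb b_i:\ 0\leq w_i\leq1,\ \sum_{i\in[s]}w_i\leq M\Big\}.$$
Thus $\sigma(Z,\vx)$ is the mean of the $M$ largest values $[\pmb b_i^T\vx]_+$. Each $\vx$ ranks the list by decreasing $\va_j^T\vx$, with ties broken by index. The ranking is determined by the signs of $\binom N2$ linear forms in $\vx$, so there are $N^{O(n)}$ rankings. Fix one of them, and let $\mathcal X$ be the set of vectors that induce it. We show that $Z$ has two properties, each with probability at least $0.9$.

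\emph{First property: $Z$ lies in the convex set $\{\vz:\vz^T\vx\leq\psi_\mu(\vx)\ \forall\vx\in\mathcal X\}$.} We may regard $\pmb b_i$ as the scenario of rank $\lceil NU_i\rceil$, where the $U_i$ are independent and uniform on $(0,1]$. Then $[\pmb b_i^T\vx]_+=q_{\vx}(U_i)$ for all $\vx\in\mathcal X$. By Daniels' theorem~\cite{D45}, the increasing order statistics satisfy $U_{(i)}\geq\delta i/s$ for all $i$ with probability $1-\delta$. Take $\delta=0.1$.

\emph{Second property: $Z$ contains a fixed point $\vz^*$ with $[\vx^T\vz^*]_+\geq q_{\vx}(\mu)$ for all $\vx\in\mathcal X$.} Let $S$ consist of the first $\lceil\mu N\rceil$ entries in the ranking, and let ${\rm Q}$ be uniform on $S$. Apply Lemma~\ref{lkey} to ${\rm Q}$ and to its set $K^*=K_{1/(2n),1/2}$. It gives $\sigma(K^*,\vy)\geq\min_{\va\in S}\va^T\vy$ for all $\vy$. So $K^*$ and $\conv S$ cannot be strictly separated, and they share a point $\vz^*$. This point satisfies the required inequality because it lies in $\conv S$.

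The expected number of draws from $S$ is at least $4M$. Hence, with probability at least $0.95$, there are at least $2M$ of them. Given this, the first $2M$ are independent with distribution ${\rm Q}$. Let $\hat{\rm Q}$ be their empirical distribution. By the Vapnik--Chervonenkis inequality~\cite{VC71}, the probability that $\hat{\rm Q}$ and ${\rm Q}$ differ by more than $1/(2n)$ on some half-space is at most $M^{O(n)}e^{-\Omega(M/n^2)}\leq0.05$. If they do not, then $q^{\hat{\rm Q}}_{\vy}(u)\geq q^{\rm Q}_{\vy}(u+\frac1{2n})$ for $u\leq1/2$, and for all $\vy$
$$\sigma(Z,\vy)\geq2\int_0^{1/2}q^{\hat{\rm Q}}_{\vy}(u)\,{\rm d}u\geq2\int_{1/(2n)}^{1/(2n)+1/2}q^{\rm Q}_{\vy}(u)\,{\rm d}u\geq\vy^T\vz^*.$$
Thus $\vz^*\in Z$.

To obtain both properties for all rankings at once, we use majority amplification in the spirit of~\cite{V84}. Define
$${\rm maj}(Z_1,Z_2,Z_3)=\conv\big((Z_1\cap Z_2)\cup(Z_1\cap Z_3)\cup(Z_2\cap Z_3)\big).$$
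If two of the arguments contain a given point, then so does the result. If two of them lie in a given convex set, then so does the result. For independent arguments, a failure probability $p$ of either property therefore becomes at most $3p^2$. Let $L_\mu$ be the value of a complete ternary tree of depth $d$ of such operations, with independent copies of $Z$ at the leaves. Each property fails for $L_\mu$ with probability at most $0.3^{2^d}$. For some $d$ with $2^d=O(n\log N+\log(1/\gamma))$, the union bound gives~(\ref{goal}) for all $\mu\in\Lambda$ with probability at least $1-\gamma$.

All the polytopes contain $\pmb 0$. An intersection, or a convex hull of a union, of nonempty polytopes has an extended formulation of size linear in the total size of their formulations~\cite{B98}. So each level of the tree multiplies the size by a constant, and the final size is polynomial.

(ii) In Lemma~\ref{lspan} with $p=1$, start from any basis and exchange one vector as long as this more than doubles the absolute determinant. The process takes polynomial time and ends with all coordinates in $[-2,2]$~\cite{AK08}. The sets $W_N(\lambda)$ then give price at most $4n$, which also settles the case $m>n$. For $m\leq n$, use these sets as $\cC_0(\lambda)$ in~(\ref{trim}), with $D_0=4n$ and $\theta=1/2$. The set $K(\lambda)$ consists of the sums $\sum_jw_j\va_j$ over $\va_j\in\cC_0(\lambda/2)$, with $0\leq w_j\leq1/(\beta\lambda N)$ and $\sum_jw_j\leq1$. It is constant for $\lambda\leq1/N$. Rounding $\lambda$ down to a power of $2$ leaves $O(\log N)$ different cuts, preserves~(\ref{mcons}), and at most doubles the bound~(\ref{mprice}).
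\end{proof}

\section{Examples}
\label{secex}

Two small examples compare the results with the usual choices of cuts. In the first one $n=1$, and the coefficient equals $1$ or $-1$ with probability $p<1/4$ each, and $0$ otherwise. Then $F_1(\alpha)=p$ for $\alpha\geq p$. If the cuts are the sets induced by CVaR, then $h_1(\lambda)=\min\{1,p/\lambda\}$ for $\lambda\leq1/2$, and the price is at least $1+\ln(1/(2p))$. If they are the Chebyshev intervals, clipped to $[-1,1]$, then $h_1(\lambda)=\min\{1,\sqrt{2p/\lambda}\}$, and the price is at least $\sqrt{2/p}$. Both prices are unbounded as $p\to0$. Theorem~\ref{tmain} gives price $1$, and Theorem~\ref{tall} gives price at most $2$ with consistency on all events.

In the second example the distribution is $\PP^\circ$, so exactly one coefficient deviates from its nominal value. The depth regions~(\ref{depth}) contain $\ve_1$ for all $\lambda\leq1/2$, and their price is $n$. Consider instead
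$$K(\lambda)=\{\va:\ \|\va\|_\infty\leq1/k,\ \|\va\|_1\leq1\}\quad\text{for }\lambda\in\Big(\frac{k-1}{2n},\frac k{2n}\Big],\ k\in[n],$$
and $K(\lambda)=\{\pmb 0\}$ for $\lambda>1/2$. On the $k$th interval, $q_{\vx}(\lambda)$ is the $k$th largest of the numbers $|x_j|$, and $\sigma(K(\lambda),\vx)$ is the mean of the $k$ largest. The generated $\pi$ is thus $1$-consistent and has price at most $H_n$, which is optimal by Theorem~\ref{tmain}(iii). For $n=100$ this price is about $5.19$, whereas every consistent possibility distribution has price at least $200$.

\section{Conclusions}

We have measured how much is lost when a probabilistic model with bounded support is replaced with a joint possibility distribution. For individual linear constraints the loss is logarithmic in the number of uncertain coefficients, whatever their dependence, and its exact worst-case value over ambiguity sets is $\kappa_n$. In this sense the framework of~\cite{GKZ22}, with general convex cuts, can imitate any such model. Consistency on all events is much more expensive, so the notion of consistency should be matched to the constraints that have to be protected.

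Two questions remain. The exact worst-case price for a single distribution is only located between $H_n$ and $\kappa_n$. It would also be useful to know which distributions admit a small price when the cuts are restricted to the intersections of a box and a norm ball proposed in~\cite{GKZ22}.

\end{document}
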